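# Convergence of the Multipliers as a Test of Second-Order Stationarity in an Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit points of the second-order safeguarded augmented Lagrangian method need not satisfy the weak second-order necessary condition (WSOC), even under the Mangasarian-Fromovitz constraint qualification (MFCQ). We ask whether the iterates reveal when this happens. We consider runs whose subproblems are solved with gradient error $o(\rho_k^{-1/2})$, where $\rho_k$ is the penalty parameter, and limit points that are nonsingular. For fixed constraints, point and objective gradient, nonsingularity holds for almost every objective Hessian. In this setting, vanishing multiplier steps imply WSOC with no constraint qualification. We also prove a converse. Suppose further that the Hessians are Lipschitz, the scaled errors are summable, the usual projected multiplier update is used, the primal sequence converges, the dual sequence is bounded, and some multiplier is strictly complementary. Then the dual sequence converges to a point of the safeguarding box if and only if the box contains a multiplier satisfying WSOC. The order $\rho_k^{-1/2}$ is sharp. Finally, we give a problem satisfying MFCQ on which the method, with exact strict local minimizers of its subproblems, converges to a saddle point from an open set of initial multipliers.

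**Keywords** Augmented Lagrangian methods · Second-order optimality conditions · Dual convergence · Critical multipliers · Constraint qualifications

**Mathematics Subject Classification** 90C30 · 90C46 · 65K05

## 1 Introduction

Our object of study is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ of class $C^2$. We write $c=(g,h)$, $y=(\mu,\lambda)$ and $\mathcal L(x,y)=f(x)+y^Tc(x)$. The equality constraints have indices in $\mathcal E=\{p+1,\dots,p+q\}$. At a feasible point $x^*$, the active set is $\mathcal A=\{i\mid c_i(x^*)=0\}$, and the strong and weak critical cones are

$$\begin{aligned}
\mathscr C^S&=\{d\mid \nabla f(x^*)^Td\le0,\ \ \nabla c_i(x^*)^Td\le 0\ (i\in\mathcal A\setminus\mathcal E),\ \ \nabla c_i(x^*)^Td=0\ (i\in\mathcal E)\},\\
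\mathscr C^W&=\{d\mid \nabla c_i(x^*)^Td=0\ (i\in\mathcal A)\}.
\end{aligned}$$

Second-order methods aim at the *weak second-order condition* (WSOC), which asks for one Lagrange multiplier at which the Hessian of the Lagrangian is positive semidefinite on $\mathscr C^W$.

Under the Mangasarian-Fromovitz constraint qualification (MFCQ), WSOC can fail even at a minimizer [7, 8]. The theory of the second-order safeguarded augmented Lagrangian method (SALM) of [1] therefore rests on other constraint qualifications (CQs). The first ones were of constant rank type [1, 5, 6], and Haeser [17] explained why it is difficult to go beyond them. Andreani, Haeser, Prado, Schuverdt and Secchin [3] did so with a strong error bound. They also identified the weakest CQ that guarantees WSOC at the feasible accumulation points of SALM, called *AL2-regularity*. A further sufficient condition for AL2-regularity appears in [2].

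The result of [3] settles what can be promised in advance, for all objectives and all admissible runs. Where AL2-regularity fails, some runs end at WSOC points and others do not. This suggests a different question: *can one tell from the run itself whether its limit is a WSOC point?*

Our answer is that one should watch the multipliers. We require the gradient error in the $k$-th subproblem to be $\varepsilon_k/\sqrt{\rho_k}$ with $\varepsilon_k\to0$, where $\rho_k$ is the penalty parameter. We also use a nonsingularity condition on the limit point $x^*$, which reduces to $\det\nabla^2f(x^*)\ne0$ in the unconstrained case. For any constraints, with $x^*$ and $\nabla f(x^*)$ fixed, it holds for almost every $\nabla^2f(x^*)$. Under these two requirements we prove the following.

- If the multiplier steps tend to zero along a subsequence converging to $x^*$, then WSOC holds, with no CQ (Theorem 4.1).
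- Suppose also that the Hessians are Lipschitz, $\sum_k\varepsilon_k<\infty$, the usual projected update is used, $x^k\to x^*$, the dual sequence is bounded, and $\mathscr C^S=\mathscr C^W$. Then **the dual sequence converges to a point of the safeguarding box if and only if the box contains a multiplier satisfying WSOC** (Theorem 5.2). The initial multiplier is arbitrary, and $x^*$ is not assumed to be a minimizer.
- In the same setting, if the box contains all Lagrange multipliers, the long-run average length of the multiplier steps lies between two constant multiples of the violation of WSOC (Theorem 5.3).

Persistent oscillation does occur. In Example 6.1 the subproblems are solved exactly, the multipliers are attracted to a cycle of period two, and the primal iterates converge to a saddle point. In that example the rank of the active gradients increases by two near $x^*$. This is the least possible: with an increase of at most one and $\mathscr C^S=\mathscr C^W$, every limit multiplier of an accurate run at a nonsingular point satisfies WSOC (Theorem 4.1). The corresponding statement for local minimizers under MFCQ was conjectured in [6] and proved by Mascarenhas [21].

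The closest results on dual convergence are of two kinds. Local theorems start the method near a multiplier that satisfies a second-order sufficient condition [13, 23] or is noncritical [19]. Duality theorems relate dual convergence to the existence of an optimal solution of a global dual problem; see Dolgopolik [11]. Here the subproblem solutions are only approximately second-order stationary, the limit multiplier may be critical, and the criterion is a necessary optimality condition.

Three ingredients come from earlier work. Critical multipliers are taken from the theory of Izmailov and Solodov [20]. The nonsingularity condition, and square-root estimates of the kind we derive from it, belong to the stability theory of [10, 14, 15]. The Fejér-type argument and the scale of the tolerances are modeled on Rockafellar's analysis of the convex case [22].

Section 2 recalls the method and Section 3 studies nonsingularity. Section 4 derives WSOC from the behavior of the iterates, and Section 5 proves the converse. Section 6 contains the examples, and Section 7 concludes.

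**Notation**

- $\|\cdot\|$ is the Euclidean norm, $v_+$ is the componentwise positive part, and $\mathbb I$ is the identity matrix;
- $P_C$ is the Euclidean projection onto a closed convex set $C$;
- $\Lambda=\{y\in\mathbb R^p_+\times\mathbb R^q\mid \nabla_x\mathcal L(x^*,y)=0,\ y_i=0\text{ for }i\notin\mathcal A\}$ is the set of Lagrange multipliers at $x^*$, and $x^*$ is a KKT point when $\Lambda\neq\emptyset$;
- $H(y)=\nabla_x^2\mathcal L(x^*,y)$;
- $J(x)$ is the Jacobian of $(c_i)_{i\in\mathcal A}$ at $x$, and $J=J(x^*)$, so that $\mathscr C^W=\ker J$;
- $B(u,v)=(u^T\nabla^2c_i(x^*)v)_{i\in\mathcal A}$ and $\beta=\max\{\|B(u,v)\|\mid\|u\|=\|v\|=1\}$;
- $S(y)=\{i\le p\mid \mu_i>0\}\cup\mathcal E$.

## 2 Preliminaries and the Method

It is convenient to attach the second-order conditions to individual multipliers.

**Definition 2.1** A vector $y\in\Lambda$ is a *WSOC multiplier* if $d^TH(y)d\ge0$ for all $d\in\mathscr C^W$. It is an *SSOC multiplier* if the same holds for all $d\in\mathscr C^S$. We call $x^*$ a *WSOC point* if it has a WSOC multiplier.

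At a KKT point, $\mathscr C^W\subset\mathscr C^S$. The two cones coincide if at least one multiplier is strictly complementary, and in particular if there are no inequality constraints.

The method works with the augmented Lagrangian

$$\mathcal L_\rho(x,\bar y)=f(x)+\frac1{2\rho}\Big(\|(\bar\mu+\rho g(x))_+\|^2+\|\bar\lambda+\rho h(x)\|^2\Big).$$

Below is [3, Algorithm 1] in our notation.

**Algorithm 1** (SALM)

**Step 1.** Fix a box $Y=[0,\mu_{\max}]^p\times[\lambda_{\min},\lambda_{\max}]^q$, numbers $\gamma>1$, $r\in(0,1)$, $\rho_1>0$, sequences $\theta_k\downarrow0$, $\eta_k\downarrow0$, and $\bar y^1\in Y$. Set $k=1$.

**Step 2.** Minimize $\mathcal L_{\rho_k}(\cdot,\bar y^k)$ approximately. That is, find $x^k$ such that, with
$$y^k=\big((\bar\mu^k+\rho_kg(x^k))_+,\ \bar\lambda^k+\rho_kh(x^k)\big),\qquad \mathcal I_k=\{i\le p\mid\bar\mu_i^k+\rho_kg_i(x^k)\ge-\eta_k\}\cup\mathcal E,$$
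one has $\|\nabla_x\mathcal L(x^k,y^k)\|\le\theta_k$ and
$$\nabla_x^2\mathcal L(x^k,y^k)+\rho_k\sum_{i\in\mathcal I_k}\nabla c_i(x^k)\nabla c_i(x^k)^T\succeq-\theta_k\mathbb I. \tag{2}$$

**Step 3.** Put $s^k=y^k-\bar y^k$ and $R_k=\|s^k\|_\infty/\rho_k$. If $k=1$ or $R_k\le rR_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise take $\rho_{k+1}\ge\gamma\rho_k$.

**Step 4.** Pick $\bar y^{k+1}\in Y$, increase $k$ by one, and go to Step 2.

We call $\{y^k\}$ the *dual sequence* and $s^k$ the *multiplier step*. Since $s_i^k/\rho_k=-\min\{-g_i(x^k),\bar\mu^k_i/\rho_k\}$ for $i\le p$, the number $R_k$ is the usual measure of feasibility and complementarity. Directly from the definitions,

$$\rho_kc_i(x^k)=s_i^k\ \text{ for }i\in S(y^k),\qquad \rho_kc_i(x^k)\le s_i^k\ \text{ for all }i. \tag{3}$$

Hence $\psi(x^k,y^k)\le R_k$, where

$$\psi(x,y)=\max\Big\{\|g(x)_+\|_\infty,\ \max_{i\in S(y)}|c_i(x)|\Big\}$$

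and an empty maximum is zero.

**Definition 2.2** The *scaled error* of iteration $k$ is
$$\varepsilon_k=\sqrt{\rho_k}\,\|\nabla_x\mathcal L(x^k,y^k)\|=\sqrt{\rho_k}\,\|\nabla_x\mathcal L_{\rho_k}(x^k,\bar y^k)\|.$$
A run uses the *projected update* if $\bar y^{k+1}=P_Y(y^k)$ for all $k$.

**Remark 2.1** The value $\rho_k$ is known before the $k$-th subproblem is solved. Conditions such as $\varepsilon_k\to0$ or $\sum_k\varepsilon_k<\infty$ can therefore be enforced by the inner stopping test.

The next lemma collects standard facts.

**Lemma 2.1** *Let $\mathcal K$ be an infinite index set along which $x^k\to x^*$ and $\{y^k\}$ is bounded. Then $R_k\to0$ along $\mathcal K$, the point $x^*$ is feasible, and $S(y^k)\subset\mathcal I_k\subset\mathcal A$ for large $k\in\mathcal K$. Every accumulation point of $\{y^k\}_{k\in\mathcal K}$ belongs to $\Lambda$.*

*Proof* If $\{\rho_k\}$ is bounded, the test in Step 3 eventually always holds, so $R_k\to0$ geometrically. Otherwise $\rho_k\to\infty$, while $\{s^k\}_{k\in\mathcal K}$ is bounded. In both cases $\psi(x^k,y^k)\le R_k\to0$ along $\mathcal K$, so $x^*$ is feasible.

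Let $g_i(x^*)<0$. For large $k\in\mathcal K$ we have $R_k<-g_i(x^k)$, which forces $\bar\mu_i^k/\rho_k\le R_k$. Thus, eventually, $\bar\mu^k_i+\rho_kg_i(x^k)\le\rho_1g_i(x^*)/2<-\eta_k$. This gives $\mathcal I_k\subset\mathcal A$, and $S(y^k)\subset\mathcal I_k$ is immediate. The last claim follows from $\theta_k\to0$. □

**Remark 2.2** Boundedness of the dual sequence is a first-order matter. By [4], it holds along any subsequence converging to a feasible point at which the error bound CQ is valid. This CQ says that, locally, the distance to the feasible set is at most a constant times $\|g(x)_+\|+\|h(x)\|$. It is implied by MFCQ.

## 3 A Nonsingularity Condition

The following definition starts from the notion of a critical multiplier [20], written in terms of the critical cone.

**Definition 3.1** Let $x^*$ be a KKT point. A multiplier $y\in\Lambda$ is *critical* if there is a nonzero $d\in\mathscr C^S$ with

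$$d^TH(y)d=0\qquad\text{and}\qquad u^TH(y)d\ge0\ \text{ for all }u\in\mathscr C^S. \tag{4}$$

Such a $d$ is a *singular direction* if, in addition,

$$d^TH(y')d\le0\quad\text{for all }y'\in\Lambda. \tag{5}$$

The point $x^*$ is *nonsingular* if it has no singular direction.

**Remark 3.1** The point $x^*$ is nonsingular if all its multipliers are noncritical. It is also nonsingular under the classical sufficient condition with direction-dependent multipliers:

$$\text{for each nonzero }d\in\mathscr C^S\text{ there is }y'\in\Lambda\text{ with }d^TH(y')d>0. \tag{6}$$

A nonsingular point may have critical multipliers, and it may be a saddle point or a maximizer. For inequality systems satisfying the error bound CQ, nonsingularity is the graphical-derivative criterion for isolated calmness of stationary points that results from [10, 15]. We will not use this interpretation.

Nonsingularity excludes few objectives, whatever the constraints are.

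**Proposition 3.1** *Let $x^*$ be a KKT point. For all but finitely many $\tau\in\mathbb R$, it is nonsingular for the objective $f(x)+\frac\tau2\|x-x^*\|^2$. Consequently, with the constraints, $x^*$ and $\nabla f(x^*)$ fixed, $x^*$ is nonsingular for Lebesgue almost every symmetric matrix $\nabla^2f(x^*)$.*

*Proof* The perturbation leaves $\Lambda$ and $\mathscr C^S$ unchanged and adds $\tau\mathbb I$ to each $H(y)$. Consider the triples $(\tau,d,y)$ with $d\in\mathscr C^S$, $\|d\|=1$ and $y\in\Lambda$ that satisfy (4) and (5) for the perturbed objective. They form a semialgebraic set.

Suppose that infinitely many values of $\tau$ occur. By semialgebraic choice and piecewise smoothness of semialgebraic functions [12], there is a $C^1$ selection $(d(\tau),y(\tau))$ on an open interval. By (4),

$$d(\tau)^TH(y(\tau))d(\tau)=-\tau. \tag{7}$$

Fix $\tau_0$ in the interval, and write $d_0=d(\tau_0)$ and $y_0=y(\tau_0)$. By (5), the function $\tau\mapsto d_0^TH(y(\tau))d_0$ is maximal at $\tau_0$, so its derivative vanishes there. By (4), the function $\tau\mapsto d(\tau)^T(H(y_0)+\tau_0\mathbb I)d_0$ is minimal at $\tau_0$. Since $d'(\tau_0)^Td_0=0$, this gives $d'(\tau_0)^TH(y_0)d_0=0$. The left side of (7) thus has derivative $0$ at $\tau_0$, while the right side has derivative $-1$, a contradiction.

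The exceptional Hessians form a semialgebraic set that meets each line parallel to $\mathbb I$ in finitely many points. By Fubini's theorem, this set is null. □

The next lemma shows how critical multipliers and singular directions arise from approximate KKT points. The sequences in it need not come from SALM.

**Lemma 3.1** *Let $x^*$ be feasible, and let $(x^k,y^k)\to(x^*,y)$ with $\mu^k\ge0$. Suppose that $t_k=\|x^k-x^*\|>0$ and $(x^k-x^*)/t_k\to d$. If*
$$\|\nabla_x\mathcal L(x^k,y^k)\|+\psi(x^k,y^k)=o(t_k),$$
*then $y\in\Lambda$, $d\in\mathscr C^S$, and (4) holds. If moreover $\psi(x^k,y^k)=o(t_k^2)$, then $d$ is a singular direction.*

*Proof* Passing to a subsequence, assume that $S(y^k)=S$ is constant. The bound on $\psi$ gives $S\subset\mathcal A$, together with
$$\nabla c_i(x^*)^Td=0\ \ (i\in S),\qquad\nabla c_i(x^*)^Td\le0\ \ (i\in\mathcal A).$$
As $y$ vanishes outside $S$, we get $y\in\Lambda$ and $\nabla f(x^*)^Td=0$. So $d\in\mathscr C^S$.

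Put $v^k=\nabla_x\mathcal L(x^*,y^k)$. From $\nabla_x\mathcal L(x^k,y^k)=v^k+t_kH(y)d+o(t_k)$ we obtain $v^k/t_k\to-H(y)d$. On the other hand, $d^Tv^k=0$, and $u^Tv^k\le0$ for every $u\in\mathscr C^S$. Dividing by $t_k$ and taking limits gives (4).

Now let $\psi(x^k,y^k)=o(t_k^2)$ and $y'\in\Lambda$. Then $y^Tc(x^k)=o(t_k^2)$ and $(y')^Tc(x^k)\le o(t_k^2)$. Both $\mathcal L(\cdot,y)$ and $\mathcal L(\cdot,y')$ have value $f(x^*)$ and zero gradient at $x^*$. Therefore
$$\tfrac12t_k^2\,d^T\big(H(y')-H(y)\big)d=(y'-y)^Tc(x^k)+o(t_k^2)\le o(t_k^2).$$
Since $d^TH(y)d=0$, this is (5). □

As a consequence, nonsingular points satisfy a square-root error bound, of the type studied in [14].

**Proposition 3.2** *Let $x^*$ be a nonsingular KKT point and let $D\subset\mathbb R^p_+\times\mathbb R^q$ be bounded. There is $\kappa>0$ such that*
$$\|x-x^*\|^2\le\kappa\big(\|\nabla_x\mathcal L(x,y)\|^2+\psi(x,y)\big)$$
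*for all $y\in D$ and all $x$ in a neighborhood of $x^*$. In particular, iterates of SALM with $x^k$ in this neighborhood and $y^k\in D$ satisfy*

$$\rho_k\|x^k-x^*\|^2\le\kappa\big(\varepsilon_k^2+\|s^k\|\big). \tag{8}$$

*Proof* Otherwise there are $x^j\to x^*$ and $y^j\in D$ with $\|x^j-x^*\|^2>j\big(\|\nabla_x\mathcal L(x^j,y^j)\|^2+\psi(x^j,y^j)\big)$. Lemma 3.1, applied to a subsequence, produces a singular direction. Inequality (8) follows from $\psi(x^k,y^k)\le\|s^k\|/\rho_k$. □

At a nonsingular point, the strong necessary condition is also sufficient.

**Proposition 3.3** *A nonsingular KKT point that has an SSOC multiplier is a strict local minimizer of (1).*

*Proof* Let $y$ be an SSOC multiplier, and suppose that a nonzero $d\in\mathscr C^S$ satisfies (5). Then $d^TH(y)d=0$. For $u\in\mathscr C^S$ and $t>0$ we have $(d+tu)^TH(y)(d+tu)\ge0$, so $u^TH(y)d\ge0$. This makes $d$ singular, a contradiction. Hence (6) holds, and (6) implies strict local minimality [9]. □

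## 4 Second-Order Convergence of SALM With Accurate Subproblem Solutions

Throughout this section, the estimates $\bar y^k\in Y$ are arbitrary. We first bound the negative curvature that the penalty term in (2) can hide.

**Lemma 4.1** *Let $(x^k,y^k)\to(x^*,y^*)$ along $\mathcal K$, and suppose that $\ell=\liminf_{k\in\mathcal K}\rho_k\|x^k-x^*\|^2$ is finite. Then*
$$u^TH(y^*)u\ge-\beta^2\ell\,\|u\|^2\quad\text{for all }u\in\mathscr C^W.$$

*Proof* By (2) and Lemma 2.1, for large $k\in\mathcal K$ and all $u\in\mathbb R^n$,

$$u^T\nabla_x^2\mathcal L(x^k,y^k)u+\rho_k\|J(x^k)u\|^2\ge-\theta_k\|u\|^2. \tag{9}$$

If $Ju=0$, then $J(x^k)u=B(x^k-x^*,u)+o(\|x^k-x^*\|)$. It remains to pass to the limit along a subsequence that realizes $\ell$. □

So negative curvature can survive only if the iterates stay at distance of order at least $\rho_k^{-1/2}$ from their limit. This leads to the first main result, which assumes no CQ.

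**Theorem 4.1** *Let SALM generate iterates with $(x^k,y^k)\to(x^*,y^*)$ and $\varepsilon_k\to0$ along $\mathcal K$. Then $y^*$ is a WSOC multiplier in each of the following cases:*

*(a) $y^*$ is noncritical;*

*(b) $x^*$ is nonsingular and $s^k\to0$ along $\mathcal K$;*

*(c) $x^*$ is nonsingular, $\mathscr C^S=\mathscr C^W$, and $\operatorname{rank}J(x)\le\operatorname{rank}J+1$ for all $x$ near $x^*$.*

*Proof* By Lemma 2.1, $y^*\in\Lambda$. Suppose that $y^*$ is not a WSOC multiplier, and put $t_k=\|x^k-x^*\|$. By Lemma 4.1, $\rho_kt_k^2$ is bounded away from zero for large $k\in\mathcal K$. Hence
$$\|\nabla_x\mathcal L(x^k,y^k)\|=\frac{\varepsilon_k}{\sqrt{\rho_k}}=o(t_k),\qquad\psi(x^k,y^k)\le\frac{\|s^k\|}{\rho_k}=O(\|s^k\|\,t_k^2).$$
Pass to a subsequence with $(x^k-x^*)/t_k\to d$. Since $\{s^k\}_{k\in\mathcal K}$ is bounded, Lemma 3.1 shows that $d\in\mathscr C^S$ and that $(d,y^*)$ satisfies (4). This contradicts (a). In case (b) we have $\psi(x^k,y^k)=o(t_k^2)$, so $d$ is singular, again a contradiction.

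In case (c) the critical cone is a subspace, and (4) becomes

$$u^TH(y^*)d=0\quad\text{for all }u\in\mathscr C^W. \tag{10}$$

Let $N=\{u\in\mathscr C^W\mid B(d,u)\in\operatorname{range}J\}$. We establish three properties of this subspace.

First, $N$ has codimension at most one in $\mathscr C^W$. Indeed, $J(x^k)w\to Jw$ for all $w$, and $J(x^k)u/t_k\to B(d,u)$ for $u\in\mathscr C^W$. So every vector of $\operatorname{range}J+B(d,\mathscr C^W)$ is a limit of vectors from $\operatorname{range}J(x^k)$. Linear independence is an open property, so this sum has dimension at most $\operatorname{rank}J+1$.

Second, $d\notin N$. Otherwise $B(d,d)=Jw$ for some $w$. For every $y'\in\Lambda$ we have $J^T(y'-y^*)_{\mathcal A}=0$, and therefore
$$d^TH(y')d=d^TH(y^*)d+(y'-y^*)_{\mathcal A}^TJw=0.$$
Then $d$ would be singular.

Third, $H(y^*)$ is positive semidefinite on $N$. Given $u\in N$, choose $w$ with $Jw=-B(d,u)$ and put $u^k=u+t_kw$. Then $J(x^k)u^k=o(t_k)$. By (8), $\rho_kt_k^2$ is bounded, so $\rho_k\|J(x^k)u^k\|^2\to0$. Inserting $u^k$ in (9) and taking limits gives $u^TH(y^*)u\ge0$.

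The first two properties give $\mathscr C^W=N+\mathbb Rd$. By the third and (10), $H(y^*)$ is positive semidefinite on $\mathscr C^W$, contrary to our assumption. □

**Remark 4.1** If $s^k\to0$ along $\mathcal K$, then $\{y^k\}_{k\in\mathcal K}$ is automatically bounded, and its accumulation points lie in $Y$. Thus, at a nonsingular accumulation point, WSOC follows from $\varepsilon_k\to0$ and $\rho_kR_k\to0$ along the corresponding subsequence. Both quantities are available during the run. Case (a) can also be obtained from Lemma 4.1 and the error bound for noncritical multipliers in [20].

## 5 Convergence of the Dual Sequence

We now turn to the converse question, whether a second-order condition at the limit forces the multiplier steps to vanish. Here the way in which $\bar y^{k+1}$ is chosen matters.

**Assumption A** The run of SALM uses the projected update and satisfies $\sum_k\varepsilon_k<\infty$. The sequence $\{y^k\}$ is bounded, and $\{x^k\}$ converges to a nonsingular KKT point $x^*$. The Hessians of $f$, $g$ and $h$ are Lipschitz near $x^*$.

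The penalty rule provides a summability property that will absorb the third-order terms.

**Lemma 5.1** *If $\{y^k\}$ is bounded, then $\sum_k\sqrt{R_k}<\infty$.*

*Proof* There is $M$ with $R_k\le M/\rho_k$ for all $k$. Split the indices into maximal blocks on which $\rho_k$ is constant. Consider a block with value $\rho$, first index $k_0$ and last index $k_1\le\infty$. For $k_0<k<k_1$ we have $\rho_{k+1}=\rho_k$, and hence $R_k\le rR_{k-1}$. The block therefore contributes at most
$$\sqrt{M/\rho}\,\Big(1+\frac1{1-\sqrt r}\Big)$$
to the sum. The $j$-th block has $\rho\ge\gamma^{j-1}\rho_1$, so the contributions are summable. □

For convex problems, the multipliers approach every dual solution monotonically, up to summable errors [22]. The next lemma shows that under Assumption A the only additional term is the curvature of the Lagrangian along a critical direction.

**Lemma 5.2** *Let Assumption A hold, and put $d^k=P_{\mathscr C^S}(x^k-x^*)$. For every $y\in\Lambda\cap Y$ there are $\zeta_k\ge0$ with $\sum_k\zeta_k<\infty$ such that, for all $k$,*

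$$\|\bar y^{k+1}-y\|^2+\|s^k\|^2+\rho_k(d^k)^TH(y)d^k\le\|\bar y^k-y\|^2+\zeta_k. \tag{11}$$

*Proof* It suffices to consider large $k$. Write
$$e^k=x^k-x^*,\qquad\nu_k=\|\nabla_x\mathcal L(x^k,y^k)\|,\qquad\omega_k=\nu_k+\sqrt{R_k},\qquad v^k=\nabla_x\mathcal L(x^*,y^k).$$
Proposition 3.2 gives $e^k=O(\omega_k)$, and then $v^k=O(\omega_k)$. By Lemma 2.1, $S(y^k)\subset\mathcal A$. Since $\psi(x^k,y^k)\le\omega_k^2$, Taylor's formula yields

$$\nabla c_i(x^*)^Te^k=O(\omega_k^2)\ \ (i\in S(y^k)),\qquad\big(\nabla c_i(x^*)^Te^k\big)_+=O(\omega_k^2)\ \ (i\in\mathcal A). \tag{12}$$

Let $S$ be a set that equals $S(y^k)$ infinitely often. For large $k$, only such sets occur. The corresponding $y^k$ accumulate at a Lagrange multiplier that vanishes outside $S$. So $\nabla f(x^*)$ lies in the span of $\{\nabla c_i(x^*)\}_{i\in S}$, and so does $v^k$ whenever $S(y^k)=S$. Each vector of this span can be written with coefficients bounded by a fixed multiple of its norm. As there are finitely many sets $S$, (12) gives

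$$\nabla f(x^*)^Te^k=O(\omega_k^2),\qquad(v^k)^Te^k=O(\omega_k^3). \tag{13}$$

By Hoffman's lemma [18], the distance to a polyhedral cone is at most a constant times the violation of its defining constraints. Hence (12) and (13) imply

$$\|e^k-d^k\|=O(\omega_k^2). \tag{14}$$

Next we evaluate two Lagrangians at $x^k$. We have $\mathcal L(x^*,y^k)=f(x^*)$. Because the Hessians are Lipschitz and $\{y^k\}$ is bounded, the trapezoidal rule and (13) give
$$\mathcal L(x^k,y^k)-f(x^*)=\tfrac12\big(\nabla_x\mathcal L(x^k,y^k)+v^k\big)^Te^k+O(\|e^k\|^3)=O(\nu_k\omega_k+\omega_k^3).$$
Taylor's formula and (14) give
$$\mathcal L(x^k,y)-f(x^*)=\tfrac12(d^k)^TH(y)d^k+O(\omega_k^3).$$

For $i\notin S(y^k)$ we have $y_i^k-y_i\le0$. By (3), it follows that $(y^k-y)^Ts^k\le\rho_k(y^k-y)^Tc(x^k)$. Moreover, $(y^k-y)^Tc(x^k)=\mathcal L(x^k,y^k)-\mathcal L(x^k,y)$. Thus
$$2(y^k-y)^Ts^k\le-\rho_k(d^k)^TH(y)d^k+\zeta_k,\qquad\zeta_k=C\rho_k(\nu_k\omega_k+\omega_k^3),$$
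for some constant $C$. Now (11) follows from the identity
$$\|y^k-y\|^2+\|s^k\|^2=\|\bar y^k-y\|^2+2(y^k-y)^Ts^k$$
and from $\|\bar y^{k+1}-y\|=\|P_Y(y^k)-P_Y(y)\|\le\|y^k-y\|$.

Finally, $\rho_k\omega_k^2\le2\varepsilon_k^2+2\|s^k\|$ is bounded. Therefore
$$\rho_k\nu_k\omega_k=O(\varepsilon_k),\qquad\rho_k\omega_k^3=O(\omega_k)=O(\varepsilon_k+\sqrt{R_k}).$$
Both are summable, by Assumption A and Lemma 5.1. □

Together with Theorem 4.1, this places the behavior of the multiplier steps between the strong and the weak second-order conditions.

**Theorem 5.1** *Let Assumption A hold.*

*(a) If $Y$ contains an SSOC multiplier, then $\sum_k\|s^k\|^2<\infty$, and every accumulation point of $\{y^k\}$ is a WSOC multiplier in $Y$.*

*(b) If $Y$ contains no WSOC multiplier, then $\liminf_k\|s^k\|>0$.*

*Proof* For (a), apply (11) with an SSOC multiplier $y\in Y$. The curvature term is nonnegative, and summing over $k$ gives $\sum_k\|s^k\|^2<\infty$. The rest of (a), and all of (b), follow from Theorem 4.1(b) and Remark 4.1. □

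When the two critical cones coincide, we obtain the announced characterization.

**Theorem 5.2** *Let Assumption A hold and suppose that $\mathscr C^S=\mathscr C^W$. The following are equivalent:*

*(i) $Y$ contains a WSOC multiplier;*

*(ii) $\{y^k\}$ converges to a point of $Y$;*

*(iii) $\liminf_k\|s^k\|=0$.*

*When they hold, the limit of $\{y^k\}$ is a WSOC multiplier and $x^*$ is a strict local minimizer.*

*Proof* Under the hypothesis, WSOC and SSOC multipliers are the same.

Assume (i). By Theorem 5.1(a), $s^k\to0$, and $\{\bar y^k\}$ has an accumulation point $\hat y\in Y$ that is an SSOC multiplier. Apply (11) again, now with $y=\hat y$. For $k\ge j$,
$$\|\bar y^k-\hat y\|^2\le\|\bar y^j-\hat y\|^2+\sum_{i\ge j}\zeta_i .$$
The right side can be made arbitrarily small by the choice of $j$. So $\bar y^k\to\hat y$ and $y^k\to\hat y$, which proves (ii) and identifies the limit as a WSOC multiplier.

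If (ii) holds, then $\bar y^k=P_Y(y^{k-1})$ has the same limit as $y^k$, which gives (iii). Theorem 5.1(b) shows that (iii) implies (i). Strict local minimality follows from Proposition 3.3. □

Under MFCQ the set $\Lambda$ is compact. With a large box, the statement takes a simple form.

**Corollary 5.1** *Let the data of (1) have locally Lipschitz Hessians. Let SALM, with the projected update and $\sum_k\varepsilon_k<\infty$, converge to a nonsingular KKT point $x^*$. Suppose that MFCQ holds at $x^*$, that $\Lambda\subset Y$, and that some multiplier is strictly complementary. Then $\{y^k\}$ converges if and only if $x^*$ is a WSOC point.*

*Proof* The dual sequence is bounded by Remark 2.2, and any limit of it lies in $\Lambda\subset Y$. Apply Theorem 5.2. □

### 5.1 The Size of the Multiplier Steps

The multiplier steps also measure by how much the second-order conditions fail. For nonempty compact $\Lambda$, define
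$$\sigma^W=\min_{y\in\Lambda}\ \max\{-u^TH(y)u\mid u\in\mathscr C^W,\ \|u\|\le1\},$$
and define $\sigma^S$ in the same way with $\mathscr C^S$. Then $0\le\sigma^W\le\sigma^S$, and $\sigma^W=0$ exactly at WSOC points.

**Theorem 5.3** *Let Assumption A hold with $\Lambda\subset Y$. There is $\kappa>0$, depending on the problem and on $x^*$ but not on the run, such that*
$$\sigma^W\le\beta^2\kappa\,\liminf_{k\to\infty}\|s^k\|\qquad\text{and}\qquad\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|s^k\|\le\kappa\,\sigma^S.$$

*Proof* Take $\kappa$ from Proposition 3.2 with $D=\{y\in\mathbb R_+^p\times\mathbb R^q\mid\operatorname{dist}(y,\Lambda)\le1\}$. By Lemma 2.1, $y^k\in D$ for large $k$, so (8) applies.

Choose a subsequence that realizes $\liminf_k\|s^k\|$ and along which $y^k$ converges. Lemma 4.1 and (8) give the first inequality.

For the second, let $y\in\Lambda$ attain $\sigma^S$. Sum (11) over $k\le N$, and use $\|d^k\|\le\|x^k-x^*\|$, (8) and $\sum_k\varepsilon_k^2<\infty$. This gives
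$$\sum_{k=1}^N\|s^k\|^2\le\kappa\sigma^S\sum_{k=1}^N\|s^k\|+O(1).$$
By the Cauchy-Schwarz inequality, the average $M_N$ of $\|s^1\|,\dots,\|s^N\|$ satisfies $M_N^2\le\kappa\sigma^SM_N+O(1/N)$, and the claim follows. □

## 6 Examples and Sharpness

In all the examples, $x=(a,b,z)\in\mathbb R^3$, $x^*=0$, MFCQ holds at $x^*$, and $\mu_{\max}\ge1$, so that $\Lambda\subset Y$. The constraints are built from maxima of quadratic forms, in the manner of the classical counterexamples of [7, 8].

Gould and Toint [16] showed that exact local minimizers of barrier subproblems can converge to a point that violates the strong second-order condition. In our first example, exact local minimizers of the SALM subproblems converge to a point that violates even the weak one. A single direction of $\mathscr C^W$ has negative curvature for all multipliers.

**Example 6.1** Minimize $z$ subject to $g_i=Q_i(a,b)-z\le0$, $i=1,2,3$, where
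$$Q_1=2a^2-4b^2-ab,\qquad Q_2=-4a^2+2b^2-ab,\qquad Q_3=-a^2-b^2+11ab.$$
Here $\Lambda$ is the unit simplex and $\mathscr C^S=\mathscr C^W=\{z=0\}$. At $(a,b)=(1,-1)$ the three forms take the values $-1,-1,-13$. So WSOC fails, and the objective decreases along the feasible curve $(a,-a,-a^2)$.

*The origin is nonsingular.* No two of the forms have a common nonzero root. Indeed, $Q_1=Q_2$ gives $a=\pm b$, where $Q_1\ne0$. The equations $Q_1=Q_3=0$ give $a^2-b^2=4ab$ and $a^2+b^2=11ab$, whence $4a^2b^2=105a^2b^2$ and $a=b=0$. The pair $Q_2,Q_3$ is symmetric to this one. Now, if $d$ and $\mu$ satisfied (4) and (5), then $\mu$ would be supported on the indices with $Q_i(d)=0$. It would be a vertex of the simplex, and $d$ would lie in the kernel of one $Q_i$. But all three forms have nonzero determinant.

*There is a cycle.* Put
$$\mu^+=\tfrac1{24}(15,7,2),\qquad\mu^-=\tfrac1{24}(7,15,2),\qquad\alpha=\frac1{3\sqrt\rho},\qquad x^+=(\alpha,0,-\alpha^2).$$
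Then $\mu^-+\rho g(x^+)=\mu^-+(\frac13,-\frac13,0)=\mu^+$ and $\mathcal L(x,\mu^+)=-2b^2$. So $x^+$ is a stationary point of $\mathcal L_\rho(\cdot,\mu^-)$, which is smooth near $x^+$. With the orthogonal vectors $w_1=(1,-1,0)$, $w_2=(-1,-1,2)$ and $w_3=(1,1,1)$, we have

$$g'(x^+)u=6\alpha u_1w_1+4\alpha u_2w_2+(-2\alpha u_1+3\alpha u_2-u_3)w_3. \tag{15}$$

The Hessian of $\mathcal L_\rho(\cdot,\mu^-)$ at $x^+$ is therefore the form
$$-4u_2^2+\rho\|g'(x^+)u\|^2=8u_1^2+\tfrac{20}3u_2^2+3\rho(-2\alpha u_1+3\alpha u_2-u_3)^2,$$
which is positive definite. By symmetry, $x^-=(0,\alpha,-\alpha^2)$ is a strict local minimizer of $\mathcal L_\rho(\cdot,\mu^+)$, and it returns the multiplier $\mu^-$.

Starting from $\bar\mu^1=\mu^-$, we obtain a run with the projected update and $\varepsilon_k=0$ whose multipliers alternate between $\mu^+$ and $\mu^-$. Since $s^k\not\to0$, Step 3 forces $\rho_k\to\infty$ for any choice of $r$, $\gamma$ and $\rho_1$. Hence $x^k\to0$.

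*The cycle is attracting.* The substitution $(a,b,z)=(a'/\sqrt\rho,\,b'/\sqrt\rho,\,z'/\rho)$ turns $\rho\mathcal L_\rho$ into $\mathcal L_1$. By the implicit function theorem, for $\bar\mu$ near $\mu^-$ the strict local minimizer persists, and the new multiplier $\Phi(\bar\mu)$ is a smooth function that does not depend on $\rho$.

Take $\rho=1$. A variation $\dot{\bar\mu}$ produces variations $u$ and $\dot\mu$ with
$$\dot\mu=\dot{\bar\mu}+g'(x^+)u,\qquad(0,-4u_2,0)^T+g'(x^+)^T\dot\mu=0.$$
By (15), the second equation says that $w_1^T\dot\mu=w_3^T\dot\mu=0$ and $u_2=\frac13w_2^T\dot\mu$. The first then gives $w_2^T\dot\mu=w_2^T\dot{\bar\mu}+\frac83w_2^T\dot\mu$. Thus $\Phi'(\mu^-)$ is $-\frac35$ times the orthogonal projection onto $\mathbb Rw_2$, and the same holds for the map defined near $\mu^+$.

Consequently, every $\bar\mu^1$ close to $\mu^-$ starts a run of exact strict local minimizers whose multipliers approach the cycle and whose primal iterates converge to the origin. The Jacobian has rank one at the origin and rank three at $x^\pm$. So the bound on the rank in Theorem 4.1(c) cannot be relaxed.

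Changing only the objective gives the other alternative of Corollary 5.1, at a point where no multiplier satisfies the second-order sufficient condition.

**Example 6.2** Keep the constraints of Example 6.1 and minimize $z+a^2+b^2$. The forms $\tilde Q_i=Q_i+a^2+b^2$ have trace zero, have no common nonzero root, and satisfy $11\tilde Q_1+11\tilde Q_2+2\tilde Q_3=0$. So (6) holds, and the origin is nonsingular.

A form with trace zero is positive semidefinite only if it vanishes. The only WSOC multiplier is therefore $\mu^\circ=\frac1{24}(11,11,2)$, and it is critical because $H(\mu^\circ)=0$. By Theorem 5.2, every run that converges to the origin with the projected update and summable scaled errors has $\mu^k\to\mu^\circ$, whatever $\bar\mu^1$ is.

Next we show that the accuracy requirement is sharp and that nonsingularity cannot be omitted.

**Example 6.3** For $\delta\ge0$, minimize $z+\frac12(\delta a^2-b^2)$ subject to $ab-z\le0$ and $-ab-z\le0$. Again $\mathscr C^S=\mathscr C^W=\{z=0\}$, and the rank increases by at most one. The multipliers are $\frac12(1+\xi,1-\xi)$ with $|\xi|\le1$, and on $\mathscr C^W$ the Hessian of the Lagrangian is
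$$\begin{pmatrix}\delta&\xi\\ \xi&-1\end{pmatrix}.$$
So WSOC fails. For $\delta>0$ this matrix is always invertible, so all multipliers are noncritical and the origin is nonsingular.

Let $\xi_k=(k+1)^{-2}$ for $k\ge0$, and put
$$\bar\mu^k=\tfrac12(1+\xi_{k-1},\,1-\xi_{k-1}),\qquad x^k=\frac1{\sqrt{\rho_k}}\Big(1,\ \frac{\xi_k-\xi_{k-1}}2,\ 0\Big),$$
with $\rho_k$ generated by Step 3. Then $\mu^k=\bar\mu^{k+1}$, so the projected update is used, and $\mu^k\to(\frac12,\frac12)$. The steps $s^k$ decay like $k^{-3}$, which is not geometric. Hence $\rho_k\to\infty$ and $x^k\to0$.

Direct computation gives $\varepsilon_k=\delta+O(k^{-2})$, and the matrix in (2) equals
$$\begin{pmatrix}\delta+\frac12(\xi_k-\xi_{k-1})^2&2\xi_k-\xi_{k-1}&0\\ 2\xi_k-\xi_{k-1}&1&0\\0&0&2\rho_k\end{pmatrix}\succeq-|2\xi_k-\xi_{k-1}|\,\mathbb I.$$
For suitable $\theta_k\downarrow0$, this is a run of SALM with a convergent dual sequence and a limit that violates WSOC.

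Taking $\delta>0$ small shows that $\varepsilon_k\to0$ cannot be replaced by $\limsup_k\varepsilon_k\le\delta$, for any fixed $\delta>0$, in any case of Theorem 4.1. Taking $\delta=0$ makes the scaled errors summable. So nonsingularity cannot be dropped from Theorem 4.1(b), Theorem 4.1(c) or Theorem 5.2.

**Remark 6.1** By [3, Theorems 5.1 and 5.3], AL2-regularity at a feasible accumulation point of SALM implies WSOC. The constraints in Examples 6.1–6.3 are therefore not AL2-regular at the origin, and no CQ that guarantees WSOC for all runs of SALM holds there. Our results are consistent with the optimality of AL2-regularity, because they restrict the run and exclude some objectives.

The last example concerns the hypothesis on the critical cones.

**Example 6.4** Add the constraints $-2a-b\le0$ and $-a-2b\le0$ to Example 6.1. Their multipliers vanish on $\Lambda$, and now $\mathscr C^W=\{0\}$. So every multiplier satisfies WSOC.

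The cone $\mathscr C^S$ is generated by $(2,-1,0)$ and $(-1,2,0)$. These two directions violate (5), since $Q_1(2,-1)=Q_2(-1,2)=6$. A singular direction in the relative interior of $\mathscr C^S$ would also be singular in Example 6.1. So the origin is nonsingular.

The new constraints hold strictly at $x^\pm$. The cycling run of Example 6.1, with zero estimates for these constraints, is thus still a run of SALM. Hence $\mathscr C^S=\mathscr C^W$ cannot be dropped from Theorem 5.2.

## 7 Final Remarks

The global theory of safeguarded augmented Lagrangian methods usually lets the inner tolerances vanish at any rate and lets the multiplier estimates be any bounded sequence. At second order, both choices matter. With gradient errors of order $o(\rho_k^{-1/2})$, vanishing multiplier steps certify WSOC at nonsingular limit points, whatever the constraints are. Under Assumption A, with equal critical cones and a box containing all multipliers, the certificate is exact: the dual sequence converges at WSOC points and keeps oscillating at all others.

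Two limitations remain. When the critical cones differ, Theorem 5.1 does not decide the case in which the box contains a WSOC multiplier but no SSOC multiplier. Also, oscillation does not distinguish a saddle point, as in Example 6.1, from a minimizer at which WSOC fails. It would be useful to know whether the oscillating iterates can guide a search for a descent direction when one exists.
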